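# The Exact Value of Local Structure in Algorithm Configuration

Claude

*Autonomous unpublished manuscript*

## Abstract

If a proportion α of all configurations is near-optimal, global sampling finds one in about 1/α evaluations. We determine how far this budget can be reduced when random neighbours of near-optimal configurations are, with some probability, also good. The minimax budget is $e^{E}\alpha^{\pm o(1)}$, where $E$ is an explicit function of the neighbourhood sizes and of the ranks that neighbours retain. The saving is polynomial in 1/α and does not vanish as the number of parameters grows. It is attained by a beam search that judges a configuration by its neighbours and reuses $O(\epsilon^{-2}\log(1/\alpha))$ problem instances throughout. The matching lower bound holds for all algorithms. We also prove that capping every evaluation at the incumbent's performance can forfeit the entire saving. For binary parameters, our results cover every sufficiently small α, down to exact optimization.

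## 1 Introduction

Algorithm configuration (AC) is the task of choosing parameters under which a target algorithm performs well on a distribution of instances. Practical configurators such as ParamILS (Hutter et al., 2009) search mainly near configurations that have already done well. Configurators with guarantees draw about 1/α configurations independently and compete with the best α-fraction of the space (Weisz et al., 2020; Brandt et al., 2023).

LoRe-AC-Band (Anonymous, 2026) aims to connect the two approaches. It assumes a probabilistic form of Lipschitz continuity, samples near the incumbent, reuses instances, and caps runs at the incumbent's performance. However, its theorem on local sampling applies only after enough global samples have been drawn to contain a near-optimal configuration already. This leaves open whether probabilistic continuity improves the order 1/α, and by how much.

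We answer this question for a version of the assumption in which the probability is over the local sample. In high dimension the answer is as follows. Suppose that, for $r_1<\dots<r_k$, a neighbour with correlation $r_j$ to a near-optimal configuration lies in the best $\alpha^{c_j^2r_j^2}$-fraction with constant probability. Then the optimal budget is $\alpha^{-\vartheta+o(1)}$, where

$$\vartheta=\max_{0\le j\le k} r_{j+1}^2\,(1-\bar c_j^{\,2}),\qquad \bar c_j=\max\{0,c_1,\dots,c_j\},\qquad r_{k+1}=1. \tag{1}$$

Our algorithm, ProBeam, attains this exponent without knowing the $c_j$ (Theorem 4). Crossover, surrogate models and exact function values cannot improve it in the worst case (Theorem 6). Reusing instances preserves the exponent (Corollary 5), whereas immediate capping at the incumbent raises it back to one (Theorem 7).

## 2 Algorithm Configuration

**Problem formulation.** Running configuration $\theta\in\Theta$ on instance $I\sim\mathcal P$ gives a utility $u(I,\theta)\in[0,1]$. Any random seed is part of $I$. Configurations are encoded by a measurable map $\psi:\Omega\to\Theta$, where $(\Omega,\mu)$ is one of two spaces:

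- **Binary:** $\Omega=\{-1,1\}^m$ with the uniform measure.
- **Gaussian:** $\Omega=\mathbb R^m$ with the standard Gaussian measure. Coordinatewise quantile maps then encode any product prior on numerical and categorical parameters.

The *landscape* is $f(x)=\mathbb E_I\,u(I,\psi(x))$, and larger values are better. An *evaluation* returns $f(x)$ or an estimate of it. The *budget* is the number of evaluations.

**Local sampling.** For $r\in[0,1]$, let $N_rx$ be a random neighbour with correlation $r$ to $x$. In the binary case, each coordinate is flipped independently with probability $(1-r)/2$. In the Gaussian case, $N_rx=rx+\sqrt{1-r^2}\,\xi$ with $\xi\sim\mu$. Both kernels are reversible for μ and satisfy $N_rN_s=N_{rs}$.

Fix $\alpha\in(0,1)$, with $\alpha\ge2^{-m}$ in the binary case, and put $L=\ln(1/\alpha)$. Define

$$g(s)=\tfrac{1+s}2\ln(1+s)+\tfrac{1-s}2\ln(1-s)\ \ \text{(binary)},\qquad g(s)=\tfrac{s^2}2\ \ \text{(Gaussian)}.$$

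Let $\sigma>0$ solve $mg(\sigma)=L$, and set $G(r)=mg(r\sigma)$ for $r\in[0,1]$. In the Gaussian case $G(r)=r^2L$. In the binary case this holds asymptotically as $m/L\to\infty$.

**Assumptions.** Fix $\gamma\in(0,1)$, $\epsilon\ge0$, correlations $0<r_1<\dots<r_k<1$, and $c_1,\dots,c_k\in[0,1]$. We assume that an unknown set $A\subseteq\Omega$ and unknown levels $v_1,\dots,v_k$ satisfy

$$\begin{aligned}
(A1)&:\quad \mu(A)\ge\alpha,\\
(A2)&:\quad \mathbb P\big(f(N_{r_j}x)\ge v_j\big)\ge\gamma\quad\text{for all }x\in A\text{ and all }j,\\
(A3)&:\quad \mu(f\ge v_j-\epsilon)\le e^{-G(c_jr_j)}\quad\text{for all }j.
\end{aligned}$$

The **goal** is to return $\hat x$ with $f(\hat x)\ge\inf_Af-\epsilon$. If $A$ consists of ε-optimal configurations, then $\hat x$ is 2ε-optimal.

Assumption (A1) is the usual proportion assumption. Assumption (A2) is one-sided probabilistic continuity, required only on $A$. For a Lipschitz constant Λ and a neighbourhood of radius $d_j$, one would take $v_j=\inf_Af-\Lambda d_j$. Assumption (A3) says how unusual it is to reach the level $v_j$. It is vacuous for $c_j=0$, and Lemma 3 shows that $c_j=1$ is asymptotically the largest possible value.

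**Definition 1 (Search exponent).** With $\bar c_j$ and $r_{k+1}$ as in (1),

$$E=\max_{0\le j\le k}\big[G(r_{j+1})-G(\bar c_j\,r_{j+1})\big].$$

When $G(r)=r^2L$, this equals $\vartheta L$.

## 3 Related Work

Without structure, the dependence on 1/α is unavoidable (de Heide et al., 2021). Anonymous (2026) and Wallace (2021) give conditions under which a local sample is more promising than a global one, but do not determine an optimal budget.

**Smooth optimization.** Munos (2011) uses one-sided smoothness at the optimum. His bounds involve packing numbers, which can be exponential in $m$. The guarantees of Cartis et al. (2021) for random subspace search on general Lipschitz functions also deteriorate with the dimension.

**Population methods.** Repeated branching and selection underlies go-with-the-winners (Aldous & Vazirani, 1994; Dimitriou & Impagliazzo, 1996) and subset simulation (Au & Beck, 2001). Guarantees for go-with-the-winners depend on the imbalance of a search tree or on expansion within level sets, neither of which we assume. Scoring a candidate through its offspring appears in evolvability search (Mengistu et al., 2016). Doerr & Lengler (2017) showed that elitism can greatly increase black-box complexity, and Theorem 7 is a result of this kind.

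**Exact optimization.** Dalzell et al. (2023) use stability under bit flips and the rarity of good solutions to accelerate quantum search. Le Gall & Tamaki (2026) give classical counterparts. To our knowledge, the optimal exponent under (A1)–(A3) was not known in any regime.

**Techniques.** Our tree resembles a successive refinement code (Equitz & Cover, 1991). We analyse it by a truncated second moment, as is customary for branching processes (Bramson, 1978). Lemma 3 is a version of the image-size bound of Ahlswede et al. (1976) whose error scales with $L$ instead of $m$. The use of reverse hypercontractivity for such bounds is due to Liu et al. (2020).

## 4 ProBeam

ProBeam arranges slightly more than 1/α random configurations as the leaves of a tree, in which each child is a local sample around its parent. The neighbourhoods shrink with depth, at a rate for which the leaves still meet any given set of measure α with high probability. The algorithm explores only a small part of this tree.

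Given $\eta\in(0,1)$, set

$$T=\lceil8/\eta\rceil,\quad \delta=\frac1{4T^2},\quad \zeta=\frac{(\delta r_1)^6}{2000},\quad b=\lceil3/\zeta\rceil,\quad M=\lceil\alpha^{-1/T}\rceil,\quad K=\lceil\alpha^{-1/b}\rceil.$$

Define $0=\rho_0<\dots<\rho_T=1$ by $G(\rho_t)=tL/T$.

> **Algorithm 1: ProBeam**
>
> **Input:** α, η, correlations $r_1,\dots,r_k$, budget $B$
>
> **Initialization:** $W=\lfloor B\alpha^{2/T}\rfloor$, and a population $P_1$ of $M^3$ independent samples from μ
>
> **for** $t=1,\dots,T-1$ **do**
> 1. For each $x\in P_t$ and each $j$ with $r_j\le\rho_{t-1}$, evaluate $K$ independent *probes* $N_{r_j/\rho_t}x$. The $b$-th largest value is the *$j$-score* of $x$.
> 2. Keep $W$ arbitrary members of $P_t$ and, for each such $j$, the $W$ members with the largest $j$-score. Keep everything if $|P_t|\le W$.
> 3. Form $P_{t+1}$ from $M$ independent children $N_{\rho_t/\rho_{t+1}}x$ of each kept $x$.
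>
> Evaluate $P_T$ and **return** its best member.

Populations are multisets. The algorithm uses evaluations only through comparisons.

## 5 Local Sampling with Probabilistic Continuity

Assumption (A2) concerns one neighbourhood at a time and may hold with small probability. The ancestors of a good leaf, however, must survive every generation. The first lemma bridges this gap. Both lemmas are proved in Appendix A.

**Lemma 2 (Most intermediate points remain promising).** *Let $d>0$, $r\ge0$ and $r+d\le\rho\le1$. For measurable $R\subseteq\Omega$, put $h(y)=\mathbb P(N_{r/\rho}y\in R)$. Then, for every $x$,*

$$\mathbb E\ln h(N_\rho x)\ge\frac2d\ln\mathbb P(N_rx\in R).$$

**Lemma 3 (Few points can reach a small set).** *Let $r,s\in[0,1]$ and $\zeta\in(0,1]$. Suppose that $\mu(S)\ge\alpha^\zeta e^{-G(s)}$ and that $\mathbb P(N_rx\in R)\ge\alpha^\zeta$ for all $x\in S$. Then*

$$\mu(R)\ge\exp\big(-G(rs)-5\zeta^{1/3}L\big).$$

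These lemmas explain Definition 1. Generation $t$ of the full tree has about $e^{G(\rho_t)}$ nodes. By Lemma 2, ancestors of leaves in $A$ usually have $j$-score at least $v_j$. By Lemma 3, the fraction of all nodes with such a score is at most about $e^{-G(c_j\rho_t)}$. Probing therefore turns the rarity $e^{-G(c_jr_j)}$ in (A3) into a filter that strengthens with depth.

## 6 Theoretical Guarantees for ProBeam

The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

**Theorem 4 (Sufficient budget).** *There are $a,\alpha_0>0$, depending only on $\eta,k,r_1$, with the following property. Let $f:\Omega\to\mathbb R$ satisfy (A1)–(A3) with $\alpha\le\alpha_0$ and $\gamma\ge\alpha^a$. Suppose that all evaluations have error at most ε/2. If*

$$B\ge e^E\alpha^{-\eta},$$

*then ProBeam uses at most $B$ evaluations and achieves the goal with probability at least $1-\alpha^a$.*

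The constants do not depend on $m$, and continuity need only hold with polynomially small probability. A single positive $c_j$ gives a polynomial saving, since $E\le L\max\{r_k^2,\,1-c_j^2/2\}$.

**Corollary 5 (Reuse of instances).** *Let $\epsilon>0$. Draw $n=\lceil8L/\epsilon^2\rceil$ instances once, and evaluate every configuration by its mean utility on them. Under the remaining hypotheses of Theorem 4, ProBeam achieves the goal with probability at least $1-\alpha^a-2\alpha^2$, using at most $nB$ runs.*

The next theorem shows that the exponent is optimal. It allows arbitrary randomized algorithms, which may query any point of Ω and observe $f$ exactly.

**Theorem 6 (Necessary budget).** *Fix $\eta,\gamma\in(0,1)$, the correlations, and $c_1,\dots,c_k<1$. There are $\alpha_0,\epsilon_0,C>0$ such that the following holds for $\alpha\le\alpha_0$ and $\epsilon\le\epsilon_0$. Let $m\ge\log_2(1/\alpha)$ in the binary case, or $m\ge CL$ in the Gaussian case. For every algorithm with budget*

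$$1\le B\le e^E\alpha^{\eta},$$

*there is a landscape satisfying (A1)–(A3), with $A$ consisting of maximizers, on which it achieves the goal with probability at most 1/4.*

The hard landscapes are also regular away from $A$. In the binary case they satisfy, for **every** $x$, $r$ and $\tau>0$,

$$\mathbb P\big(|f(N_rx)-f(x)|\le1-r+\tau\big)\ge1-O\big(1/(\tau^2L)\big). \tag{2}$$

Here $1-r$ is twice the expected normalized Hamming distance. Thus (2) is a global, two-sided probabilistic Lipschitz property.

Finally, call an algorithm *incumbent-capped* if evaluating $x$ reveals only the maximum of $f(x)$ and the best earlier value. This idealizes the dummy arm of Anonymous (2026), with noise-free runs and with the cap updated after every evaluation instead of every epoch.

**Theorem 7 (Cost of capping at the incumbent).** *In the binary case, Theorem 6 holds for incumbent-capped algorithms for all budgets $1\le B\le\alpha^{-1+\eta}$.*

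Some observation of configurations that fail to beat the incumbent is therefore necessary for any worst-case polynomial saving.

## 7 Examples

The first two examples use the high-dimensional formula (1).

**One neighbourhood.** For $k=1$, we have $\vartheta=\max\{r_1^2,1-c_1^2\}$. Take $r_1=0.1$ and $c_1^2=1/2$. Distant neighbours of near-optimal configurations are then only required to reach the best $\alpha^{0.005}$-fraction. This weak signal already reduces the optimal budget to $\alpha^{-1/2+o(1)}$.

**Power-law decay.** Let $c_jr_j=r_j^{\,p}$ with $p>1$, on an increasingly fine grid of correlations. Then ϑ tends to

$$\max_r(r^2-r^{2p})=(1-1/p)\,p^{-1/(p-1)}.$$

For $p=2$, the limiting exponent is 1/4.

**Random pairwise interactions.** The assumptions can be verified for the Sherrington–Kirkpatrick landscape $f(x)=m^{-3/2}\sum_{l<l'}J_{ll'}x_lx_{l'}$ on $\{-1,1\}^m$, with independent standard Gaussian couplings. Its maximum converges in probability to the Parisi constant $P_*$ (see Auffinger & Chen, 2017).

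**Corollary 8.** *Let $e_*=\max_{r\in[0,1]}[g(r)-P_*^2r^4]$. For every $\eta>0$, ProBeam with suitable inputs finds an exact maximizer in time $e^{(e_*+\eta)m}$, with probability $1-o(1)$ as $m\to\infty$.*

The numerical value $P_*\approx0.7632$ (Crisanti & Rizzo, 2002) gives a running time of about $2^{0.191m}$. For comparison, Montanaro (2020) obtains $O(2^{0.226m})$ by *quantum* branch-and-bound. Unlike branch-and-bound, ProBeam does not verify that its output is optimal.

## 8 Conclusion

Probabilistic continuity near the best configurations reduces the budget from $e^L$ to $e^{E+o(L)}$, and no algorithm has a better worst-case exponent. The saving is compatible with reusing instances, but not with immediate capping at the incumbent.

The results are asymptotic, and our constants are far from practical. They concern bounded utilities and count runs rather than CPU time. For encodings with multi-valued categorical parameters, we prove only the upper bound.

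## A Proofs for Section 5

We use four properties of $G$.

**(G1)** We have $r^2L/2\le G(r)\le r^2L$ and $L\le m\sigma^2\le2L$. In the binary case, these follow because $g(s)/s^2$ increases from 1/2 to $\ln2$. The Gaussian case is immediate.

**(G2)** We have $G(r+s)\ge G(r)+G(s)$, and $G(r)-G(cr)$ is nondecreasing in $r$ for $c\in[0,1]$. Both hold because $G$ is convex and increasing with $G(0)=0$. The same is true of $g$.

**(G3)** We have $|G(r)-G(s)|\le2L\sqrt{|r-s|}$. Indeed, $G'(r)\le m\sigma^2\operatorname{artanh}r\le2L\operatorname{artanh}r$. Now apply Cauchy–Schwarz with $\int_0^1\operatorname{artanh}^2=\pi^2/12<1$.

**(G4)** If $\mathrm{KL}(\nu\|\mu)\le G(s)+w$ with $w\ge0$, then $\mathrm{KL}(N_r\nu\|\mu)\le G(rs)+w$. Here $N_r\nu$ is the law of $N_rX$ for $X\sim\nu$. To see this, use the known implication

$$\mathrm{KL}(\nu\|\mu)=mg(q)\quad\Longrightarrow\quad\mathrm{KL}(N_r\nu\|\mu)\le mg(rq).$$

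In the binary case this is Mrs. Gerber's lemma (Wyner & Ziv, 1973). In the Gaussian case it is the entropy decay given by the logarithmic Sobolev inequality (Gross, 1975). Property (G4) follows directly if $q\le s\sigma$, and from the monotonicity of $g(q)-g(rq)$ otherwise.

### Proof of Lemma 2

Fix $x$, and let $Y=N_\rho x$ and $Z=N_{r/\rho}Y$. With $\kappa=d/2$, we show that every bounded φ with $\inf\varphi>0$ satisfies

$$\mathbb E\ln\mathbb E[\varphi(Z)\mid Y]\ge\kappa^{-1}\ln\mathbb E\varphi(Z)^\kappa. \tag{3}$$

Letting φ decrease to $\mathbf 1_R$ then proves the lemma.

*Gaussian case.* For standard Gaussian vectors with correlation τ, Borell's (1982) reverse hypercontractive inequality gives (3) whenever $0<\kappa\le1-\tau^2$. Our $Y$ and $Z$ are affine images of such vectors, with

$$\tau=\frac r\rho\sqrt{\frac{1-\rho^2}{1-r^2}}\le1-d.$$

*Binary case.* Inequalities of this type are due to Mossel et al. (2013). We include a direct proof.

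First let $m=1$. Every transition probability from $Y$ to $Z$ is at least κ. The kernel is therefore a mixture, with weights κ and $1-\kappa$, of the law of $Z$ and another kernel that maps the law of $Y$ to that of $Z$. Normalize $\mathbb E\varphi(Z)=1$. By Jensen's inequality, the left side of (3) is at least $\mathbb E\ln(\kappa+(1-\kappa)\varphi(Z))$.

For $q>0$ and $w=\kappa+(1-\kappa)q$, we claim that

$$\ln w\ge(q^\kappa-1)/\kappa-\kappa(q-1).$$

The difference vanishes at $q=1$ and has derivative $(1-\kappa)/w+\kappa-q^{\kappa-1}$. For $q<1$ this is nonpositive, since $q^{1-\kappa}\le w\le1$. For $q>1$ it is nonnegative, since $w\le q$ and $(1-\kappa)/q+\kappa\ge q^{\kappa-1}$. This proves the claim. Taking expectations and using $t-1\ge\ln t$ gives (3).

For $m>1$, split off the first coordinate and write $F(z_1,y')=\mathbb E[\varphi(z_1,Z')\mid Y'=y']$. Apply the one-coordinate case, then convexity of the log-moment functional, then induction:

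$$\begin{aligned}
\kappa\,\mathbb E\ln\mathbb E[\varphi(Z)\mid Y]
&\ge\mathbb E_{Y'}\ln\mathbb E_{Z_1}F(Z_1,Y')^\kappa\\
&\ge\ln\mathbb E_{Z_1}\exp\big(\kappa\,\mathbb E_{Y'}\ln F(Z_1,Y')\big)
\ge\ln\mathbb E\varphi(Z)^\kappa.\qquad\blacksquare
\end{aligned}$$

### Proof of Lemma 3

Put $d=\zeta^{2/3}$. If $r+d>1$, stationarity gives $\mu(R)\ge\alpha^{2\zeta}e^{-G(s)}$. By (G3), $G(s)\le G(rs)+2\zeta^{1/3}L$, and the claim follows.

Otherwise put $\rho=r+d$, define $h$ as in Lemma 2, and let $\nu=N_\rho\,\mu(\cdot\mid S)$. Lemma 2 gives $\mathbb E_\nu\ln h\ge-2\zeta^{1/3}L$. By (G4) and (G3),

$$\mathrm{KL}(\nu\|\mu)\le G(\rho s)+\zeta L\le G(rs)+3\zeta^{1/3}L.$$

Now use the variational inequality $\mathbb E_\nu\ln h\le\mathrm{KL}(\nu\|\mu)+\ln\mathbb E_\mu h$, together with $\mathbb E_\mu h=\mu(R)$. ∎

## B Proofs of the Upper Bounds

### Proof of Theorem 4

Set $a=\delta/(32bT)$. Throughout, α is sufficiently small in terms of $\eta,k,r_1$. By (G3), $\rho_t-\rho_{t-1}\ge\delta$. Our parameters also satisfy

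$$5\zeta^{1/3}<\delta^2r_1^2/2<1/T,\qquad W\ge e^E\alpha^{-5/T}\ge M^2. \tag{4}$$

Every population has at most $(k+1)WM$ members. The number of evaluations is therefore at most $Tk(k+1)WMK\le W\alpha^{-2/T}\le B$.

For the analysis, generate the full unpruned tree and all its probes in advance. Generation $t$ has $M^{t+2}$ nodes, each with law μ.

For $t<T$, let $i(t)$ be the number of $j$ with $r_j\le\rho_{t-1}$. If $i(t)\ge1$, choose $j=j(t)\le i(t)$ with $c_j=\bar c_{i(t)}$. Call a node of generation $t$ *strong* if its $j$-score, computed from exact values, is at least $v_j$. Call it *plausible* if that score is at least $v_j-\epsilon$. If $i(t)=0$, every node is both strong and plausible.

**Step 1: Few nodes are plausible.** Write $c=\bar c_{i(t)}$. We claim that a node of generation $t$ is plausible with probability at most

$$2\exp\big(-G(c\rho_t)+L/T\big). \tag{5}$$

If $c\rho_t<\delta$, then (5) exceeds one by (G3). Otherwise $i(t)\ge1$. Put $s=c\rho_t-\delta$ and

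$$S=\big\{y:\mathbb P\big(f(N_{r_j/\rho_t}y)\ge v_j-\epsilon\big)\ge\alpha^\zeta\big\}.$$

If $\mu(S)\ge e^{-G(s)}$, then Lemma 3 and (A3) give

$$G(cr_j)-G(cr_j-\delta r_j/\rho_t)\le5\zeta^{1/3}L.$$

By (G2) and (G1), the left side is at least $\delta^2r_1^2L/2$, contradicting (4). Hence, by (G3),

$$\mu(S)<e^{-G(s)}\le\exp\big(-G(c\rho_t)+L/T\big).$$

A node outside $S$ needs $b$ successful probes to be plausible. This has probability at most $(K\alpha^\zeta)^b\le2^b\alpha^2\le\alpha$. This proves (5).

Since $\rho_{t-1}<r_{i(t)+1}$, property (G2) gives

$$G(\rho_t)-G(c\rho_t)\le L/T+G(\rho_{t-1})-G(c\rho_{t-1})\le L/T+E.$$

The expected number of plausible nodes in generation $t$ is thus at most $2^{T+2}e^E\alpha^{-4/T}$. By Markov's inequality and (4), every generation $t<T$ has at most $W$ plausible nodes, except with probability $T2^{T+2}\alpha^{1/T}$.

**Step 2: A path ending in $A$ is often good.** Define

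$$D_t=\{y:\mathbb P(N_{\rho_t}y\in A)>M^{t+1}\mu(A)\}.$$

Call a leaf *good* if it lies in $A$ and, for every $t<T$, its ancestor in generation $t$ is strong and lies outside $D_t$.

Fix a path $X_1,\dots,X_T$. By reversibility, given $X_T=x$, the node $X_t$ has the law of $N_{\rho_t}x$.

Markov's inequality gives $\mu(D_t)\le\exp(-G(\rho_t)-L/T)$. By Lemma 3 with $s=1$ and by (4), the points $x$ with $\mathbb P(N_{\rho_t}x\in D_t)\ge\alpha^\zeta$ have measure less than $\alpha^{1+\zeta}$. Therefore

$$\mathbb P(X_t\in D_t\mid X_T\in A)\le2\alpha^\zeta.$$

Next suppose $i(t)\ge1$, and put $h(y)=\mathbb P(f(N_{r_j/\rho_t}y)\ge v_j)$. Since $\rho_t\ge r_j+\delta$, Lemma 2 and (A2) give

$$\mathbb E\big[\ln(1/h(X_t))\mid X_T\in A\big]\le2aL/\delta.$$

So $h(X_t)<\alpha^{1/(2b)}$ has conditional probability at most $4ab/\delta=1/(8T)$. Outside this event, the number of probes reaching $v_j$ is binomial with mean at least $\alpha^{-1/(2b)}$. It is then at least $b$ with probability $1-o(1)$.

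A union bound over $t$ shows that a leaf is good with probability at least $\mu(A)/2$.

**Step 3: A good leaf exists.** Let $Z$ count the good leaves. Then $\mathbb EZ\ge M^{T+2}\mu(A)/2\ge M^2/2$.

Condition on the path to a good leaf and on the probes along it. At most $M^{T-t}$ leaves have their last common ancestor with this leaf in generation $t$. That ancestor is outside $D_t$, so each of them lies in $A$ with conditional probability at most $M^{t+1}\mu(A)$. Trees with different roots are independent. Hence

$$\operatorname{Var}Z\le\mathbb EZ\,\big(1+TM^{T+1}\mu(A)\big),\qquad \mathbb P(Z=0)\le\frac2{M^2}+\frac{2T}M.$$

**Step 4: A good leaf survives.** Suppose that the events of Steps 1 and 3 hold. Observed scores have error at most ε/2. Any node whose observed $j(t)$-score equals or exceeds that of a strong node is therefore plausible. There are at most $W$ such nodes, so every strong member of $P_t$ is kept. When $i(t)=0$, the whole generation has at most $W$ nodes and is kept.

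By induction, $P_T$ contains a good leaf. The output thus has value at least $\inf_Af-\epsilon$. The total failure probability is $O(\alpha^{1/T})\le\alpha^a$. ∎

### Proof of Corollary 5

The full tree and its probes contain at most $TM^{T+2}(1+kK)\le\alpha^{-2}$ points, all independent of the instances. By Hoeffding's inequality, each has evaluation error above ε/2 with probability at most $2e^{-n\epsilon^2/2}\le2\alpha^4$. Take a union bound. The events in Steps 1 and 3 depend only on the tree and its probes, so Step 4 applies. ∎

### Proof of Corollary 8

Let $x^*$ be a maximizer. Take $A=\{x^*\}$, $\alpha=2^{-m}$ and $\epsilon=0$, so that $G=mg$. Fix $\tau>0$, and put $r_j=j/(k+1)$ and $v_j=r_j^2P_*-2\tau$.

With probability $1-o(1)$, we have $P_*-\tau\le f(x^*)\le1$. The nonnegative variable $f(x^*)-f(N_rx^*)$ then has mean $(1-r^2)f(x^*)\le1$. Markov's inequality gives (A2) with $\gamma=\tau/(1+\tau)$.

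Each $f(x)$ is a centred Gaussian of variance at most $1/(2m)$. So, with probability $1-o(1)$, every positive $v_j$ satisfies $\mu(f\ge v_j)\le me^{-mv_j^2}$. For large $m$, (A3) therefore holds with $c_j$ defined by

$$g(c_jr_j)=\min\big\{g(r_j),\,(r_j^2P_*-3\tau)_+^2\big\}.$$

With $c_0r_0=0$, we get $E/m\le\max_j[g(r_{j+1})-g(c_jr_j)]$. This tends to $e_*$ as $k\to\infty$ and $\tau\to0$. Apply Theorem 4 with a sufficiently small accuracy parameter. Sampling, evaluation and sorting cost an additional factor polynomial in $m$. ∎

## C Proofs of the Lower Bounds

Choose $\lambda<1$ with $\lambda^5>\bar c_k$ and $5\sqrt{1-\lambda^4}\le\eta/2$. Put $v_j=\lambda^3r_j$. Asymptotic notation refers to $L\to\infty$ and is uniform over the permitted $m$.

### Proof of Theorem 6

Let $i$ attain the maximum in Definition 1, and set

$$c=\bar c_i+1-\lambda^4,\qquad s=\lambda^4r_{i+1},\qquad \epsilon_0=(\lambda^3-\lambda^4)r_1/2.$$

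Then $0<c<1$ and $c\lambda^4\ge\bar c_i$. By (G3),

$$\lambda^2\big(G(s)-G(cs)\big)\ge E-5L\sqrt{1-\lambda^4}\ge E-\eta L/2. \tag{6}$$

**Construction in the binary case.** Draw $z\in\{-1,1\}^m$ with independent coordinates of mean $c$. Define

$$V(x)=\frac{\langle x,\mathbf 1\rangle}{m\sigma c},\qquad U(x)=\frac{\langle x,z-\mathbf 1\rangle}{m\sigma(1-c)},$$

$$f_z=\big(\min\{V,\ \max(s,U),\ \lambda^2\}\big)_+,\qquad A=\{V\ge\lambda^2,\ U\ge\lambda^2\}.$$

Note that $cV+(1-c)U=\langle x,z\rangle/(m\sigma)$. The landscape reveals $V$ but conceals $z$ until both statistics exceed $s$.

*(A1).* Let $\nu_z$ be the law of $N_{\lambda\sigma}z$. Under the joint law of $z$ and $x\sim\nu_z$, both $V$ and $U$ have mean λ and variance $O(1/(m\sigma^2))=O(1/L)$. Hence $\nu_z(A)=1-o(1)$ with probability $1-o(1)$ over $z$. Data processing gives

$$\nu_z(A)\ln\frac1{\mu(A)}\le\mathrm{KL}(\nu_z\|\mu)+\ln2\le\lambda L+\ln2. \tag{7}$$

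So (A1) holds with probability at least 1/2 over $z$.

*(A2).* For every fixed $x$, the variables $V(N_rx)$ and $U(N_rx)$ have means $rV(x)$ and $rU(x)$, and variances $O(1/L)$. For $x\in A$, both exceed $\lambda^3r_j$ at $r=r_j$ with probability $1-O(1/L)\ge\gamma$.

This also proves (2). Writing $f_z=\phi(V,U)$, the function φ is 1-Lipschitz in the maximum norm and satisfies $r\phi(V,U)\le\phi(rV,rU)\le\phi(V,U)\le1$.

*(A3).* We use the Chernoff bound $\mu(\langle x,w\rangle\ge mq)\le e^{-mg(q)}$ for sign vectors $w$. Suppose $f_z(x)\ge v_j-\epsilon>\lambda^4r_j$.

- If $j\le i$, then $V(x)>\lambda^4r_j$. This event has measure at most $e^{-G(c\lambda^4r_j)}\le e^{-G(c_jr_j)}$.
- If $j>i$, then $\lambda^4r_j\ge s$, so both $V(x)$ and $U(x)$ exceed $\lambda^4r_j$. Thus $\langle x,z\rangle>m\sigma\lambda^4r_j$, an event of measure at most $e^{-G(\lambda^4r_j)}\le e^{-G(c_jr_j)}$.

**One query rarely reveals anything.** Fix $x$ and consider

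$$Q=\prod_{l=1}^m\frac{1+s\sigma x_lz_l}{1+cs\sigma x_l},\qquad \mathbb E_zQ=1.$$

We have

$$\frac{\ln Q}m=\sigma\big(cV+(1-c)U\big)\operatorname{artanh}(s\sigma)-\sigma cV\operatorname{artanh}(cs\sigma)+\frac12\ln\frac{1-s^2\sigma^2}{1-c^2s^2\sigma^2}.$$

This expression increases in both $V$ and $U$, and equals $g(s\sigma)-g(cs\sigma)$ at $V=U=s$. Markov's inequality and (6) give

$$\mathbb P_z\big(V(x)>s,\ U(x)>s\big)\le e^{-E}\alpha^{-\eta/2}. \tag{8}$$

**Adaptive queries.** Outside $\{V>s,U>s\}$, the landscape equals $f_0=(\min\{V,s\})_+$, which does not depend on $z$. Run the algorithm on $f_0$. By (8), its queries and output all avoid this set, except with probability

$$(B+1)e^{-E}\alpha^{-\eta/2}\le2\alpha^{\eta/2}.$$

When they avoid it, the run on $f_z$ is identical and returns a value of at most $s<\lambda^2-\epsilon$. Since (A1) holds with probability at least 1/2, some $z$ satisfying all the assumptions gives success probability at most $4\alpha^{\eta/2}\le1/4$.

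**Gaussian case.** Draw independent $z_l\sim\mathcal N(c,1-c^2)$ and keep the definitions of $V$ and $U$. Set $f_z$ and $f_0$ to zero where $|x|^2>m/\lambda^2$, and intersect $A$ with $\{|x|^2\le m/\lambda\}$. Choose $C$ so that $\sigma^2=2L/m\le(1-\lambda)/2$. With probability $1-o(1)$ we have $|z|^2\le m/\lambda$. We check the assumptions for such $z$.

- For (A1), use $\nu_z=\mathcal N(\lambda\sigma z,\mathrm{Id})$, whose divergence from μ is $\lambda^2\sigma^2|z|^2/2\le\lambda L$. The means and variance bounds for $V,U$ are unchanged, and $|x|^2/m$ concentrates at $1+\lambda^2\sigma^2$, which is bounded away from $1/\lambda$. So (7) applies.
- For (A2), the same moment bounds hold. Neighbours of points in $A$ have squared norm at most $m/\lambda^2$ with probability $1-o(1)$.
- For (A3), the case $j\le i$ is unchanged. For $j>i$, the Gaussian tail bound gives $e^{-\lambda G(\lambda^4r_j)}\le e^{-G(\lambda^5r_j)}\le e^{-G(c_jr_j)}$.

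Finally, fix $x$ with $|x|^2\le m/\lambda^2$. If $V,U>s$, then $\langle x,z-c\mathbf 1\rangle>m\sigma s(1-c^2)$. Under the unconditioned law of $z$, the left side is a centred Gaussian of variance at most $(1-c^2)m/\lambda^2$. The event therefore has probability at most $\exp(-\lambda^2(G(s)-G(cs)))$. By (6), this gives (8) inside the ball, and $f_z=f_0$ outside it. The argument for adaptive queries now applies unchanged. ∎

### Proof of Theorem 7

Draw $8k$ independent uniform centres $z_h\in\{-1,1\}^m$ and an independent uniform index $h^*$. Put

$$\phi_h(x)=\frac{\langle x,z_h\rangle}{m\sigma},\qquad A=\{\phi_{h^*}\ge\lambda^2\}.$$

Let $f_0(x)$ be the largest $v_j$ such that $\phi_h(x)\ge v_j$ for some $h$, or zero if there is none. Define $f=1$ on $A$ and $f=f_0$ elsewhere. Take $\epsilon_0$ smaller than all gaps between $0,v_1,\dots,v_k,1$.

Assumption (A1) follows from (7), applied to the law of $N_{\lambda\sigma}z_{h^*}$. Assumption (A2) follows from Chebyshev's inequality as before. For (A3), properties (G1) and (G2) give, for large $L$,

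$$\mu(f\ge v_j-\epsilon)\le8k\,e^{-G(\lambda^3r_j)}\le e^{-G(c_jr_j)}.$$

Run an incumbent-capped algorithm on $f_0$, starting with cap zero. The cap rises at most $k$ times. At each rise, mark one centre responsible for the new value. This run is independent of $h^*$, so $h^*$ is marked with probability at most 1/8.

Let $f_-$ be defined like $f_0$, but without the centre $z_{h^*}$. If $h^*$ is unmarked, the run on $f_-$ is identical, because $f_-\le f_0$ and every rise is preserved. The run on $f_-$ is independent of $z_{h^*}$. Its queries and output therefore meet $A$ with probability at most

$$(B+1)e^{-G(\lambda^2)}\le(B+1)\alpha^{1-\eta/2}\le2\alpha^{\eta/2}.$$

If $h^*$ is unmarked and $A$ is avoided, the run on $f$ is also identical, and it fails. The average success probability is thus at most $1/8+2\alpha^{\eta/2}\le1/4$. Some choice of the centres and of $h^*$ has success probability at most this average. ∎
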